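# A Logarithmic Bound for the Eluder Dimension of Analytic Function Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for exploration, active learning and data subsampling under general function approximation are usually stated in terms of the eluder dimension or the total sensitivity of the model. Beyond generalized linear models, these quantities are poorly understood. Existing treatments of smooth models either assume nondegenerate gradients or use a linear approximation whose dimension grows with the target accuracy. This paper shows that neither is needed for a real-analytic model on a compact domain, including any fixed neural network with analytic activations and bounded weights. Every set of inputs contains a bounded number of points that control all prediction differences on that set up to a constant factor. The total sensitivity is bounded uniformly over all distributions, and the eluder dimension is $O(\log(1/\epsilon))$, as for linear models. The consequences include coresets whose size does not depend on the data, active regression with purely relative error, and $O(\sqrt T)$ bandit regret without logarithmic factors. The constants depend on the model and are not explicit.

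## 1 Introduction

Deciding which data to collect is central to bandits, reinforcement learning and active learning. For linear models, the theory rests on three facts. Every set of inputs has a small spanning design (Kiefer & Wolfowitz, 1960; Awerbuch & Kleinberg, 2008). Leverage scores sum to at most the dimension. Online leverage scores sum to $O(\log T)$ over $T$ rounds (Abbasi-Yadkori et al., 2011).

For nonlinear models, these facts are replaced by assumptions on the total sensitivity (Langberg & Schulman, 2010) or the eluder dimension (Russo & Van Roy, 2013). Many algorithms have been analyzed in this way (Wang et al., 2020; Foster et al., 2021; Agarwal et al., 2023), but it has remained unclear which nonlinear models satisfy the assumptions. The standard examples reduce to generalized linear models. A single ReLU unit already has large eluder dimension (Dong et al., 2021; Li et al., 2022).

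Smooth networks lie between these cases. Their gradients degenerate when neurons vanish or coincide, so a first-order expansion does not describe them. Higher-order expansions leave an additive error, and reducing it requires ever more features. To our knowledge, even the finiteness of their worst-case total sensitivity was open. We show that all three linear facts extend to every analytic model on a compact domain. Our contributions are the following.

(1) Every input set has a spanner of size $O(1)$ with no additive error (Theorem 1). When inputs arrive online, $O(\log(1/\epsilon))$ of them suffice for additive error $\epsilon$ (Theorem 2).

(2) The total sensitivity is $O(1)$ uniformly over distributions (Theorem 3). Online leverage scores sum to $O(\log T)$, and the eluder dimension is $O(\log(1/\epsilon))$ (Theorem 4).

(3) Coresets and agnostic active regression need $O(\epsilon^{-2})$ points for relative error $\epsilon$ (Theorem 5). Bandit regret under misspecification $\zeta$ is $O(\sqrt T+\zeta T)$ (Theorem 6).

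Throughout, $O(\cdot)$ hides constants that depend only on the model and its domain.

## 2 Related Work

We first review the two complexity measures, and then work on smooth and analytic models.

| | Taylor truncation with linear bounds | This paper |
|---|---|---|
| Spanner size | $O(\log^\kappa(1/\epsilon))$, additive error $\epsilon$ | $O(1)$, no additive error |
| Total sensitivity | $O(\log^\kappa(1/\epsilon))$, regularized by $\epsilon$ | $O(1)$, unregularized |
| Eluder dimension | $O(\log^{\kappa+1}(1/\epsilon))$ | $O(\log(1/\epsilon))$ |
| Bandit regret | $\sqrt T(\log T)^{O(\kappa)}$ | $O(\sqrt T)$ |

Table 1: Bounds for a general analytic model. Here $\kappa$ is the smaller of the parameter and input dimensions.

**Eluder dimension.** Russo & Van Roy (2013) proved logarithmic bounds for linear and generalized linear models, and Bakhtiari et al. (2026) gave a localized refinement. For kernel classes, the eluder dimension is equivalent to information gain (Huang et al., 2021). Li et al. (2022) asked whether small eluder dimension is confined to generalized linear models, and separated the two exponentially using parities. For general analytic models, the best bounds we know come from the linear embedding in Table 1. Appendix A.3 shows that such embeddings must lose powers of the logarithm.

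**Sensitivity sampling.** Bounded total sensitivity and bounded pseudo-dimension give small coresets (Langberg & Schulman, 2010; Feldman & Langberg, 2011). Varadarajan & Xiao (2012) derive sensitivity bounds from $\ell_\infty$ coresets, losing a logarithm of the dataset size. In active regression, Chen & Price (2019) obtain relative error for linear families. The guarantees of Gajjar et al. (2024) for Lipschitz single-index models have good dimension dependence but contain an additive term.

**Smooth and analytic models.** Yin et al. (2023) and Liu & Wang (2023) treat differentiable models under coverage or growth conditions on the parameters. Sontag (2002) shows that $2d+1$ generic experiments determine the behavior of an analytic model with $d$ parameters. That statement concerns exact observations at generic inputs. Françoise & Yomdin (1997) and Roytwarf & Yomdin (1997) use Bautin ideals to compare norms within analytic families on prescribed sets. We use their technique in Lemma 2. Our bounds differ in being uniform over all input sets, distributions and sequences.

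## 3 Preliminaries

*Notation:* A maximum or supremum of nonnegative numbers over an empty set is $0$. The letter $K$ denotes a positive constant that may change between occurrences. It depends only on the analytic function under study, its domain, and the exponent $q$ below.

### 3.1 Function Classes

Let $\mathcal F=\{f_\theta:\theta\in\Theta\}$ be a class of real functions on $\mathcal X\subset\mathbb R^k$, with $\Theta\subset\mathbb R^d$. We work with a general function $g:\mathcal U\times\mathcal X\to\mathbb R$, where $\mathcal U\subset\mathbb R^p$. The main example is the *difference function*
$$g(u,x)=f_\theta(x)-f_{\theta'}(x),\qquad u=(\theta,\theta').\tag{1}$$
Another example is a loss function, with the label included in $x$.

### 3.2 Complexity Measures

A subset $S$ of $J\subset\mathcal X$ is a *$C$-spanner* of $J$ if
$$|g(u,x)|\le C\max_{x'\in S}|g(u,x')|\qquad\text{for all }u\in\mathcal U,\ x\in J.\tag{2}$$

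Fix $q>0$. The *sensitivity* of $x$ under a probability measure $\mu$ is
$$\sigma_\mu(x)=\sup_u\frac{|g(u,x)|^q}{\int|g(u,\cdot)|^q\,d\mu},\tag{3}$$
where $u$ ranges over the parameters with positive denominator. The *total sensitivity* is $\int\sigma_\mu\,d\mu$.

For $\lambda>0$, the *online leverage scores* of $x_1,\dots,x_T$ are
$$\ell_t=\min\Big\{1,\ \sup_u\frac{|g(u,x_t)|^q}{\lambda+\sum_{s<t}|g(u,x_s)|^q}\Big\}.\tag{4}$$

Finally, take $g$ as in (1). The *eluder dimension* $\dim_E(\mathcal F,\epsilon)$ is the largest $T$ for which there are $\epsilon'\ge\epsilon$ and pairs $(u_t,x_t)_{t\le T}$ with
$$\sum_{s<t}g(u_t,x_s)^2\le\epsilon'^2<g(u_t,x_t)^2\qquad\text{for all }t\le T.\tag{5}$$

## 4 Problem Formulation

We seek bounds on these measures that hold for all data, under only two assumptions.

**Assumption 1.** *The sets $\mathcal U$ and $\mathcal X$ are compact.*

**Assumption 2.** *The function $g$ is jointly real analytic on an open set containing $\mathcal U\times\mathcal X$.*

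We call $\mathcal F$ an *analytic class* if $(\theta,x)\mapsto f_\theta(x)$ satisfies both assumptions. Its difference function then satisfies them too.

Any fixed architecture built from affine maps, products, sigmoid, tanh, GELU and softmax is an analytic class when weights and inputs are bounded. So is the Bradley–Terry preference model built on such a network. Since $\mathcal X$ is an arbitrary compact set, inputs may first pass through any fixed bounded feature map. We assume nothing about identifiability or the rank of the gradients.

## 5 Bounds for Analytic Function Classes

Subsection 5.1 constructs spanners. Subsection 5.2 converts them into complexity bounds, and Subsection 5.3 discusses their sharpness.

### 5.1 The Bounds for Spanners

**Theorem 1.** *Under Assumptions 1–2, there are $N\in\mathbb N$ and $C\ge1$ such that every $J\subset\mathcal X$ has a $C$-spanner with at most $N$ points.*

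We outline the argument, which is given in Appendix C.1. For a linear model, a spanner comes from Gaussian elimination with large pivots. We run a similar elimination on the Taylor series of the functions $g(\cdot,x)$ around a parameter value. Since (2) is a pointwise inequality, the multipliers may be bounded functions of $u$. One pivot therefore eliminates every multiple of its leading monomial, and Dickson's lemma takes the place of the dimension count.

The difficulty is that a remainder can be arbitrarily small, and its leading monomial can change abruptly with the data. We show that suitably rescaled remainders again lie in a compact analytic family that excludes zero. All runs of the elimination then follow one finite tree, which is fixed before $J$ is known.

**Theorem 2.** *Under Assumptions 1–2, there are $N\in\mathbb N$ and $C\ge1$ with the following property. For every $\epsilon\in(0,1]$, an online rule selects at most $N\log(2/\epsilon)$ indices from any sequence $x_1,x_2,\ldots$ in $\mathcal X$, and every unselected $t$ satisfies*
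$$|g(u,x_t)|\le C\max_{s<t,\ s\text{ selected}}|g(u,x_s)|+\epsilon\qquad\text{for all }u\in\mathcal U.\tag{6}$$

The rule stores one pivot for each node of the tree and each dyadic magnitude. Two points can share a pivot even if they used different pivots earlier. This is why the logarithm is paid only once, and not once per elimination step. The proof is also in Appendix C.1.

### 5.2 The Bounds for Sensitivity and Eluder Dimension

**Theorem 3.** *Under Assumptions 1–2, $\int\sigma_\mu\,d\mu\le K$ for every Borel probability measure $\mu$ on $\mathcal X$.*

**Theorem 4.** *Under Assumptions 1–2, every sequence and every $\lambda>0$ satisfy*
$$\sum_{t=1}^T\ell_t\le K\log(2+T/\lambda).\tag{7}$$
*Consequently, every analytic class has $\dim_E(\mathcal F,\epsilon)\le K\log(2/\epsilon)$ for all $\epsilon\in(0,1]$.*

Both proofs sample points in proportion to their scores and reweight them. If the scores had a large sum, many sampled points would have to belong to any spanner, contradicting Theorem 1 or 2. Details are in Appendices C.2 and C.3.

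By Markov's inequality, Theorem 3 also bounds the value-function disagreement coefficient of Foster et al. (2021), at every scale and under every distribution.

### 5.3 Insight into the Bounds

Appendix A establishes the following points.

- The logarithm in Theorem 4 is necessary, already for $f_\theta(x)=\theta x$.
- Infinite differentiability is not enough. A one-parameter $C^\infty$ class can have unbounded total sensitivity and eluder dimension above every power of $\log(1/\epsilon)$.
- Some analytic classes are not generalized linear models of any finite dimension with a bi-Lipschitz link.
- The constants can be exponential in the dimension, and derivative bounds alone cannot control them.

The results thus determine the dependence on accuracy, horizon and data for each fixed model. They do not show that large networks can be explored efficiently.

## 6 Applications

### 6.1 Offline Data Selection

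**Algorithm 1** Sensitivity sampling

**Input:** a measure $\mu$ and a sample size $m$.
1. Set $Z=\int(1+\sigma_\mu)\,d\mu$ and $\omega(x)=Z/(1+\sigma_\mu(x))$.
2. Draw $x_1,\dots,x_m$ independently from $d\mu/\omega$, and give $x_i$ the weight $\omega(x_i)/m$.

**Theorem 5.** *Let $\epsilon\in(0,1)$ and $m\ge K/\epsilon^2$. For every $\mu$, each statement below holds with probability at least $0.9$.*

*(1) Let $g\ge0$ be a loss satisfying Assumptions 1–2, and run Algorithm 1 with $q=1$. Then, for all $u$,*
$$\Big|\frac1m\sum_i\omega(x_i)g(u,x_i)-\int g(u,\cdot)\,d\mu\Big|\le\epsilon\int g(u,\cdot)\,d\mu.$$

*(2) Let $\mathcal F$ be an analytic class. Let $(x,y)$ have marginal $\mu$ and $\mathbb Ey^2<\infty$, and put $L(\theta)=\mathbb E(f_\theta(x)-y)^2$. Run Algorithm 1 on the difference function with $q=2$, and draw one label at each $x_i$. Then every weighted least-squares solution $\hat\theta$ satisfies $L(\hat\theta)\le(1+\epsilon)\min_\theta L(\theta)$.*

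Both guarantees are relative, so they remain informative for models that nearly interpolate the data. The proof is in Appendix C.4.

### 6.2 Online Exploration

Consider a bandit with a compact action set $\mathcal A\subset\mathcal X$ and conditionally $1$-sub-Gaussian noise. Its mean reward $r$ satisfies $\sup_{\mathcal A}|r-f_{\theta^*}|\le\zeta$ for unknown $\theta^*\in\Theta$ and $\zeta\in[0,1]$. The following algorithm combines the phased elimination of Lattimore et al. (2020) with the confidence schedule of Auer & Ortner (2010).

**Algorithm 2** Elimination with spanners

**Input:** the horizon $T$, and the constants $N,C$ of Theorem 1 for the difference function.

Set $\mathcal A_1=\mathcal A$. For $j=1,2,\dots$, with $\epsilon_j=2^{-j}$:
1. Choose a nonempty $C$-spanner $S_j$ of $\mathcal A_j$ with at most $N$ points.
2. Play each $x\in S_j$ for $n_j=\lceil2\epsilon_j^{-2}\log(e+T\epsilon_j^2)\rceil$ rounds, obtaining averages $\bar y(x)$.
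3. Choose $\hat\theta$ minimizing $\max_{x\in S_j}|f_\theta(x)-\bar y(x)|$.
4. Set $\mathcal A_{j+1}=\{x\in\mathcal A_j:f_{\hat\theta}(x)\ge\max_{\mathcal A_j}f_{\hat\theta}-8C\epsilon_j\}$.

**Theorem 6.** *For every analytic class, the expected regret of Algorithm 2 is at most $K(\sqrt T+\zeta T)$, uniformly over $\mathcal A$, $\theta^*$ and $r$.*

The proof is in Appendix C.5.

**Remark 1.** For realizable problems with changing action sets, Theorem 4 can be substituted into the optimistic regret bound of Russo & Van Roy (2013). The metric entropy at scale $T^{-O(1)}$ is $O(\log T)$, so the regret is $O(\sqrt T\log T)$.

## 7 Conclusion

On compact domains, analytic models have bounded spanners, bounded total sensitivity and logarithmic eluder dimension. Their data requirements therefore scale with accuracy and horizon much as those of linear models do. Two questions remain.

1). Our constants come from compactness. Are they polynomial in the input dimension for tanh networks of fixed width and depth?

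2). We prove that the selection rules exist. For which models can they be computed efficiently?

## A Examples

Each class below contains the zero function, which serves as $f_{\theta'}$ in (1).

### A.1 The Rate and the Constants

For $f_\theta(x)=\theta x$ on $[0,1]^2$, the pairs $x_t=2^t\epsilon$ and $\theta_t=\frac32\,2^{-t}$ satisfy (5). Hence $\dim_E(\mathcal F,\epsilon)\ge\lfloor\log_2(1/\epsilon)\rfloor$.

Let $f_\theta(x)=\theta_0\prod_{i=1}^k\frac{1+\theta_ix_i}2$, with all variables in $[-1,1]$. On the vertices of the cube, this class contains the indicator of each vertex. Its worst-case spanner size and total sensitivity, and its eluder dimension for $\epsilon<1$, are therefore at least $2^k$.

Similarly, let $L_1,\dots,L_m$ be the Lagrange polynomials of $m$ points in $[-1,1]$. The class $\eta\,\theta_0\sum_iL_i(\theta_1)L_i(x)$ has worst-case spanner size and total sensitivity at least $m$, however small $\eta>0$ is.

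### A.2 A Smooth Class

Let $\psi(z)=\exp(-\log^2z)$ for $z>0$ and $\psi(z)=0$ otherwise. Then $f_\theta(x)=\psi(x-\theta)$ is $C^\infty$ on $[0,1]^2$. Put $x_t=t/n$ and $\theta_t=(t-1)/n$. We have $f_{\theta_t}(x_s)=0$ for $s<t$ and $f_{\theta_t}(x_t)=\psi(1/n)$. Thus $\dim_E(\mathcal F,\epsilon)\ge e^{\sqrt{\log(1/\epsilon)}}-1$. If $\mu(x_t)\propto\eta^t$, the total sensitivity tends to $n$ as $\eta\to0$.

### A.3 The Limits of Linear Embeddings

Let $f_\theta(x)=a+b\prod_{i=1}^k(c_i+x_i)^{-1}$, with $a,b\in[-1,1]$ and $c,x\in[1,2]^k$. For $j\le m$, put $z_j=1+j/m$ and
$$h_j(z)=\frac{\prod_{l\ne j}(z-z_l)}{\prod_l(z+z_l)}.$$
Since $\prod_{l\ne j}|z_j-z_l|\ge e^{-Km}$, we have $|h_j(z_j)|\ge e^{-Km}$. For the same reason, the partial-fraction coefficients of $h_j$ are at most $e^{Km}$.

Take products over the $k$ coordinates. For each of the $m^k$ grid points, the convex hull of $\mathcal F$ then contains a function of modulus at least $e^{-Km}$ there that vanishes at the other grid points. So every convex class containing $\mathcal F$, including any kernel ball, has eluder dimension $\Omega(\log^k(1/\epsilon))$.

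This construction also shows that the kernel $\prod_i(c_i+x_i)^{-1}$ has infinite rank. Suppose that $\varphi(f_\theta(x))$ had finite rank $R$ as a function of $(\theta,x)$, for some bi-Lipschitz $\varphi$. Choose $a\in(-1,1)$ at which $\varphi'(a)$ exists; it is nonzero. As $b\to0$, the quotients $(\varphi(f_\theta(x))-\varphi(a))/b$ have rank at most $R+1$ and converge to a nonzero multiple of the kernel. This is a contradiction.

## B Auxiliary Lemmas

Lemma 1 is the classical Grauert–Hironaka division (Grauert, 1972), and Lemma 2 is a form of the Bautin ideal argument. Alternating rescaling with division is also the mechanism behind local flattening (Hironaka et al., 1973) and analytic quantifier elimination (Denef & van den Dries, 1988). We prove the versions that we need.

Fix rationally independent $w_1,\dots,w_p\in[1,2]$, and give $\alpha\in\mathbb N^p$ the weight $|\alpha|=\sum_iw_i\alpha_i$. Distinct exponents have distinct weights, and only finitely many weights lie below any bound. For a nonzero series $h$, let $\operatorname{lead}(h)$ be its exponent of least weight.

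Write $\beta\succeq\alpha$ if $u^\alpha$ divides $u^\beta$. *Dickson's lemma* says that every $A\subset\mathbb N^p$ has a finite subset $A_0$ such that each $\beta\in A$ satisfies $\beta\succeq\alpha$ for some $\alpha\in A_0$.

For $\rho\in(0,1]$, let $B_\rho$ be the Banach algebra of complex series $h=\sum h_\alpha u^\alpha$ with
$$\|h\|_\rho=\sum_\alpha|h_\alpha|\rho^{|\alpha|}<\infty.$$
This norm is nondecreasing in $\rho$, and it bounds $|h(u)|$ on the polydisc $|u_i|\le\rho^{w_i}$.

Call $b\in B_\rho$ *$(\alpha,\rho)$-dominant* if $\|b-b_\alpha u^\alpha\|_\rho<|b_\alpha|\rho^{|\alpha|}$. This is an open condition, and it implies $b_\alpha\ne0$. By dominated convergence, every nonzero $b\in B_\rho$ is $(\operatorname{lead}(b),\rho')$-dominant for all sufficiently small $\rho'$.

**Lemma 1** (Division). *Let $b_i$ be $(\alpha_i,\rho)$-dominant for $i\le j$. Every $h\in B_\rho$ has a decomposition*
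$$h=\sum_{i\le j}q_ib_i+\operatorname{rem}(h;b_1,\dots,b_j)$$
*in $B_\rho$, in which no exponent of the remainder is $\succeq$ any $\alpha_i$. The quotients and the remainder are bounded linear in $h$ and jointly holomorphic in $(h,b_1,\dots,b_j)$.*

*Proof.* Assign each monomial of $h$ to the first $u^{\alpha_i}$ that divides it, if there is one. This defines bounded linear maps with
$$h=D_0h+\sum_iu^{\alpha_i}D_ih,\qquad\sum_i\rho^{|\alpha_i|}\|D_ih\|_\rho\le\|h\|_\rho.$$
Let $\gamma_i$ be the coefficient of $u^{\alpha_i}$ in $b_i$, and put $Ah=\sum_i(b_i/\gamma_i-u^{\alpha_i})D_ih$. Dominance gives $\|A\|<1$. With $\tilde h=(I+A)^{-1}h$, take $q_i=D_i\tilde h/\gamma_i$ and the remainder $D_0\tilde h$. These operations are holomorphic. ∎

An *analytic family* in a complex Banach space $E$ is a set $\Phi(W)$, where $W\subset\mathbb C^m$ is compact, $m$ is finite, and $\Phi$ is an $E$-valued holomorphic map near $W$. Analytic families are compact. They are closed under finite products, holomorphic images and intersection with closed sets. They are also closed under finite unions, since the parameter sets can be placed disjointly in a common space.

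**Lemma 2** (Rescaling). *For every analytic family $\mathcal H\subset E$, there is an analytic family $\mathcal B\subset E\setminus\{0\}$ such that each nonzero $h\in\mathcal H$ equals $cb$ for some $c\in\mathbb C$ and $b\in\mathcal B$. The scalars $c$ are uniformly bounded.*

*Proof.* Let $\mathcal H=\Phi(W)$. By compactness, it suffices to treat a neighborhood of one point of $W$, which we take to be $0$. Write $\Phi(z)=\sum_\beta\Phi_\beta z^\beta$, and assume that this series is nonzero. We use the notation above in the variables $z$.

Let $\mathcal I$ be the ideal of convergent power series generated by $\{\phi\circ\Phi:\phi\in E^*\}$. By Dickson's lemma, there are nonzero $b_1,\dots,b_n\in\mathcal I$ such that the leading exponent of each nonzero member of $\mathcal I$ is $\succeq$ some $\operatorname{lead}(b_i)$. Choose $\rho$ so that each $b_i$ is $(\operatorname{lead}(b_i),\rho)$-dominant and $\sum_\beta\|\Phi_\beta\|\rho^{|\beta|}<\infty$.

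Divide $\phi\circ\Phi$ by the $b_i$. The remainder lies in $\mathcal I$ and has no exponent $\succeq$ any $\operatorname{lead}(b_i)$, so it is zero. Let $Q_i$ be the quotient operators. The series $\sum_\beta(Q_iz^\beta)(z)\,\Phi_\beta$ converges uniformly near $0$, and $\phi$ maps it to $Q_i(\phi\circ\Phi)$. Since $E^*$ separates points, $\Phi$ is a combination of the $b_i$ with holomorphic $E$-valued coefficients.

Expressing the $b_i$ through finitely many generators of $\mathcal I$ gives
$$\Phi(z)=\sum_l\phi_l(\Phi(z))\,\Psi_l(z),$$
with each $\Psi_l$ holomorphic near a closed ball $W_0$ around $0$. Define
$$\mathcal B=\Big\{b=\sum_l\xi_l\Psi_l(z):\ z\in W_0,\ \ |\xi_l|\le1,\ \ \max_l|\phi_l(b)|=1\Big\}.$$
This is an analytic family that excludes $0$. If $z\in W_0$ and $\Phi(z)\ne0$, then $c=\max_l|\phi_l(\Phi(z))|$ is positive and $\Phi(z)/c\in\mathcal B$.

Finally, $\mathcal H$ is bounded and the compact set $\mathcal B$ is bounded away from $0$. Hence the scalars are bounded. ∎

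**The elimination tree.** Fix $u_0\in\mathcal U$ and translate it to $0$. Expand $g$ around finitely many points $(0,x_0)$ whose neighborhoods cover $\{0\}\times\mathcal X$. This shows that, for a small $\rho$, the Taylor series $\{g(\cdot,x):x\in\mathcal X\}$ form an analytic family in $B_\rho$. The root has depth $0$ and this radius. We denote this family by $\mathcal H(\text{root})$ and set $E(\text{root})=B_\rho$.

A node $v$ of depth $j\ge1$ consists of a radius $\rho$, exponents $\alpha_1,\dots,\alpha_j$, and analytic families $\mathcal B_1,\dots,\mathcal B_j\subset B_\rho$. Every member of $\mathcal B_i$ is $(\alpha_i,\rho)$-dominant. Put
$$\mathcal H(v)=\{\operatorname{rem}(b;b_1,\dots,b_j):\ b\in\mathcal B_j,\ b_i\in\mathcal B_i\}.$$
By Lemma 1, this is an analytic family in the closed subspace $E(v)\subset B_\rho$ of series with no exponent $\succeq$ any $\alpha_i$.

A node $v$ of depth $j\ge0$ is a leaf if $\mathcal H(v)=\{0\}$. Otherwise its children are defined as follows.

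1. Apply Lemma 2 to $\mathcal H(v)$, obtaining $\mathcal B_{j+1}\subset E(v)\setminus\{0\}$.
2. For each tuple $(b_1,\dots,b_{j+1})\in\prod_{i\le j+1}\mathcal B_i$, put $\alpha_i'=\operatorname{lead}(b_i)$. Choose $\rho'\le\rho$ so that each $b_i$ is $(\alpha_i',\rho')$-dominant.
3. Intersect each $\mathcal B_i$ with a closed $B_\rho$-ball of positive radius around $b_i$ on which this dominance persists. Call the result $\mathcal B_i'$.
4. By compactness, finitely many of the products $\prod_i\mathcal B_i'$ cover $\prod_i\mathcal B_i$. The corresponding data $(\rho',(\alpha_i'),(\mathcal B_i'))$ are the children of $v$.

**Lemma 3.** *The elimination tree is finite.*

*Proof.* Every node has finitely many children. If the tree were infinite, König's lemma would give an infinite branch $v_0,v_1,\dots$. Let $\alpha_i^{(j)}$ and $\mathcal B_i^{(j)}$ be the data of $v_j$, for $i\le j$. The sets $\mathcal B_i^{(j)}$ decrease with $j$.

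The exponent $\alpha_i^{(j+1)}$ is the leading exponent of a member of $\mathcal B_i^{(j)}$, and that member has a nonzero coefficient at $\alpha_i^{(j)}$. Thus $|\alpha_i^{(j+1)}|\le|\alpha_i^{(j)}|$. It follows that $\alpha_i^{(j)}$ is eventually equal to some $\alpha_i^\infty$.

By Dickson's lemma, there is an $i_0$ such that every $\alpha_j^\infty$ is $\succeq\alpha_i^\infty$ for some $i\le i_0$. Choose $j>i_0$ so large that $\alpha_i^{(j-1)}=\alpha_i^\infty$ for all $i\le i_0$. The exponent $\alpha_j^\infty$ occurs in a member of $\mathcal B_j^{(j)}\subset E(v_{j-1})$. It is therefore not $\succeq\alpha_i^\infty$ for any $i\le i_0$, a contradiction. ∎

**Lemma 4** (Uniform deviations). *Let $G$ satisfy Assumptions 1–2, and let $(x,a)$ have any distribution on $\mathcal X\times\mathbb R$. Let $\mathcal G$ be a set of functions of the form $(x,a)\mapsto c\,a\,G(u,x)$, with $c\in\mathbb R$ and $u\in\mathcal U$. Suppose that $|h|\le H$ for all $h\in\mathcal G$. Then, for $m$ independent samples,*
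$$\mathbb E\sup_{h\in\mathcal G}\Big|\frac1m\sum_ih(x_i,a_i)-\mathbb Eh\Big|\le K\sqrt{\mathbb EH^2/m}.$$

*Proof.* Enlarge $\mathcal U$ and $\mathcal X$ to finite unions of closed boxes whose product lies in the domain of analyticity. The sets $\{(x,a,t):c\,a\,G(u,x)>t\}$ then form a definable family in the o-minimal structure $\mathbb R_{\rm an}$ (Denef & van den Dries, 1988). Every such family has finite VC dimension (Laskowski, 1992). The displayed inequality holds for any VC-subgraph class, with $K$ depending only on its dimension (van der Vaart & Wellner, 1996, Theorems 2.6.7 and 2.14.1). Continuity in $(c,u)$ ensures measurability. ∎

## C Proofs of the Theorems

### C.1 Proof of Theorems 1 and 2

It suffices to prove both theorems for $u$ in a neighborhood of each $u_0\in\mathcal U$, provided that the neighborhood does not depend on the data or on $\epsilon$. We can then cover $\mathcal U$ by finitely many neighborhoods and take the union of the selected points.

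Fix $u_0$ and its finite tree. From now on, $u$ ranges over the points of $\mathcal U$ in the polydisc of the smallest radius in the tree.

**The invariant.** Each input moves down the tree until it is selected or stops. Let $m_x(u)$ be the maximum of $|g(u,x')|$ over the selected points available to $x$. For Theorem 1, these are all selected points. For Theorem 2, they are the selected points that precede $x$.

At a node of depth $j\ge1$, the input $x$ carries a remainder $h=cb$ and earlier divisors $h_i=c_ib_i$ for $i<j$. The scalars are nonzero, $b\in\mathcal B_j$, and $b_i\in\mathcal B_i$. We maintain
$$|g(u,x)-h(u)|\le K_jm_x(u),\qquad|h_i(u)|\le K_jm_x(u),\qquad|c|\le K_j\min\{1,|c_1|,\dots,|c_{j-1}|\},\tag{8}$$
where $K_j$ depends only on the tree.

If the series $g(\cdot,x)$ is zero, then $x$ stops at once. Otherwise Lemma 2 writes it as $cb$, and $x$ moves to a child of the root whose family contains $b$. Then (8) holds for $j=1$.

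**One elimination step.** Suppose that $x$ is at a node $v$ of depth $j$. Suppose also that an available point $x'$ was selected at $v$, with remainder $c'b'$ and $|c|\le2|c'|$. Set $c_j=c'$, $b_j=b'$ and $h_j=c'b'$. Since $m_{x'}\le m_x$, the invariant for $x'$ gives
$$|h_j(u)|\le|g(u,x')|+K_jm_{x'}(u)\le(1+K_j)m_x(u).$$

Divide $b$ by $b_1,\dots,b_j$, with quotients $q_i$ and remainder $r\in\mathcal H(v)$. The quotients depend continuously on members of compact families, so $|q_i(u)|\le K$. Moreover,
$$h=\sum_{i\le j}\frac c{c_i}\,q_ih_i+cr.$$
All ratios $|c/c_i|$ are bounded, and therefore
$$|g(u,x)-c\,r(u)|\le Km_x(u).\tag{9}$$

If $r=0$, then $x$ stops, and $|g(u,x)|\le Km_x(u)$. This always happens at a leaf. Otherwise write $r=c''b''$ with $b''\in\mathcal B_{j+1}$ and $|c''|\le K$. Move $x$ to a child whose families contain $b_1,\dots,b_j,b''$, with the new remainder $(cc'')b''$. By (9) and the bound on $h_j$, the invariant holds at depth $j+1$.

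**Offline selection.** Process the nodes in order of depth. At each node reached by some points of $J$, select one whose $|c|$ is at least half the supremum over those points. This supremum is finite by (8). Apply the elimination step to all other points at the node.

At most one point is selected per node, and every unselected point stops with $|g(u,x)|\le Km_x(u)$. This proves Theorem 1.

**Online selection.** Let $M$ bound $|b(u)|$ over all families in the tree. Keep one slot for each pair of a node and an integer. When $x_t$ reaches a node $v$, proceed as follows.

- If $|c|\le\epsilon/M$, stop. Then (8) implies (6).
- Otherwise, if the slot $(v,\lfloor\log_2|c|\rfloor)$ is empty, select $t$ and store its remainder there.
- Otherwise the stored remainder satisfies $|c|\le2|c'|$, and we apply the elimination step.

Every unselected index satisfies (6). Every occupied slot has $\epsilon/M<|c|\le K$, so each node has at most $K\log(2/\epsilon)$ occupied slots. The tree is finite, which proves Theorem 2. ∎

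### C.2 Proof of Theorem 3

Let $N,C$ be the constants of Theorem 1 for the analytic function
$$\tilde g(u,(x,a))=a\,g(u,x),\qquad a\in[0,1].\tag{10}$$
By rescaling, the theorem applies to any finite list of points with any positive weights.

Write $I(u)=\int|g(u,\cdot)|^q\,d\mu$. By continuity, the supremum in (3) can be restricted to a countable set, so $\sigma_\mu$ and the choices below are measurable. Fix $M>0$, and put $\bar\sigma=\min\{\sigma_\mu/2,M\}$ and $Z=\int\bar\sigma\,d\mu$. We may assume that $Z>0$.

Draw $x_1,\dots,x_{2N}$ independently from $\bar\sigma\,d\mu/Z$. Choose $u_i$, depending only on $x_i$, with
$$|g(u_i,x_i)|^q/\bar\sigma(x_i)\ge I(u_i)>0.$$
Define $Y_i=\sum_{j\ne i}|g(u_i,x_j)|^q/\bar\sigma(x_j)$. Then $\mathbb E[Y_i\mid x_i]\le2NI(u_i)/Z$, and Markov's inequality gives
$$\mathbb P\big(Y_i\ge C^{-q}I(u_i)\big)\le2NC^q/Z.\tag{11}$$

Now take a spanner of the sample with weights $a_i=\bar\sigma(x_i)^{-1/q}$, represented by at most $N$ indices. For every other index $i$, inequality (2) at $u_i$ implies $Y_i\ge C^{-q}I(u_i)$. Thus at least $N$ of the $2N$ events in (11) always occur.

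Taking expectations gives $Z\le4NC^q$. Letting $M\to\infty$ yields $\int\sigma_\mu\,d\mu\le8NC^q$. ∎

### C.3 Proof of Theorem 4

Let $N,C$ be the constants of Theorem 2 for (10). Let $u_t$ attain the supremum in (4), and put $Z_t=\lambda+\sum_{s<t}|g(u_t,x_s)|^q$.

The indices with $\ell_t<1/T$ contribute at most $1$ to (7), and we discard them. Give every other index the weight $a_t=(T\ell_t)^{-1/q}\le1$, so that
$$a_t|g(u_t,x_t)|\ge(Z_t/T)^{1/q}.\tag{12}$$
Keep each such index independently with probability $\eta\ell_t$, where $\eta=(3C)^{-q}/2$. Run the rule of Theorem 2 on the kept pairs $(x_t,a_t)$, with tolerance $\epsilon_0=\frac13\min\{1,\lambda/T\}^{1/q}$.

For each $t$,
$$\mathbb E\sum_{s<t,\ s\text{ kept}}a_s^q|g(u_t,x_s)|^q\le\eta Z_t/T.$$
With probability at least $1/2$, this sum is at most $2\eta Z_t/T$. That event is independent of whether $t$ is kept. On it, the right side of (6) at $u_t$ is at most $\frac23(Z_t/T)^{1/q}$. By (12), the index $t$ must then be selected if it is kept.

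The expected number of selected indices therefore satisfies
$$\frac\eta2\Big(\sum_t\ell_t-1\Big)\le N\log(2/\epsilon_0),$$
which proves (7).

For a sequence satisfying (5), take $q=2$ and $\lambda=\epsilon'^2$. Then every $\ell_t\ge1/2$, so
$$T\le K\log(2+T/\epsilon^2)\le K\log(3T)+2K\log(1/\epsilon).$$
Since $K\log(3T)$ is at most $T/2$ plus a constant, the eluder bound follows. ∎

### C.4 Proof of Theorem 5

Theorem 3 gives $Z\le K$.

(1) If $\int g(u,\cdot)\,d\mu=0$, then $g(u,\cdot)$ vanishes on the support of $\mu$, which contains the sample almost surely. For all other $u$, the function $\omega\,g(u,\cdot)/\int g(u,\cdot)\,d\mu$ has sampling mean $1$ and is bounded by $Z$. Lemma 4 with $a=\omega(x)$ and Markov's inequality give the claim.

(2) Let $\theta^*$ minimize $L$. Put $\xi=y-f_{\theta^*}(x)$ and $\Delta_\theta=f_\theta-f_{\theta^*}$, and let $\|\cdot\|$ be the $L^2$ norm under the original distribution. Then
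$$L(\theta)-L(\theta^*)=\|\Delta_\theta\|^2-2\,\mathbb E[\xi\Delta_\theta].\tag{13}$$

If $\|\Delta_\theta\|=0$, then $\Delta_\theta$ vanishes on the support of $\mu$. For the other parameters, $\omega\Delta_\theta^2/\|\Delta_\theta\|^2\le Z$. Also, $\omega\xi\Delta_\theta/\|\Delta_\theta\|$ has envelope $\omega|\xi|\sqrt{\sigma_\mu}$, whose second moment under sampling is at most $Z\|\xi\|^2$.

Set $\eta=\epsilon/48$, and apply Lemma 4 and Markov's inequality to both classes. With probability at least $0.9$, for all $\theta$, the weighted empirical version of (13) has error at most
$$\eta\|\Delta_\theta\|^2+2\eta\|\Delta_\theta\|\|\xi\|.$$
The empirical version is nonpositive at $\hat\theta$. Cauchy–Schwarz then gives
$$(1-\eta)\|\Delta_{\hat\theta}\|^2\le2(1+\eta)\|\Delta_{\hat\theta}\|\|\xi\|,$$
so $\|\Delta_{\hat\theta}\|\le6\|\xi\|$. Hence $L(\hat\theta)-L(\theta^*)\le48\eta\|\xi\|^2=\epsilon L(\theta^*)$. ∎

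### C.5 Proof of Theorem 6

For the analysis, let the algorithm continue beyond round $T$. Put $e_j=\max_{x\in S_j}|\bar y(x)-r(x)|$. Integrating the tail bound $\mathbb P(e_j>z)\le2N\exp(-n_jz^2/2)$ gives
$$\mathbb E\big[e_j\mathbf 1\{e_j>\epsilon_j\}\big]\le\frac{3N\epsilon_j}{e+T\epsilon_j^2},\qquad\mathbb Ee_j\le K\epsilon_j.\tag{14}$$
The choice of $\hat\theta$ and the spanner property give
$$\max_{\mathcal A_j}|f_{\hat\theta}-f_{\theta^*}|\le2C(\zeta+e_j).\tag{15}$$

Let $\eta=\max\{\zeta,T^{-1/2}\}$, and let $j^*$ be the first phase with $\epsilon_j\le\eta$. Then $\epsilon_j\ge\eta/2$ for all $j\le j^*$. Define
$$M_j=\max_{\mathcal A_j}f_{\theta^*},\qquad\Gamma_j=M_1-\min_{\mathcal A_j}f_{\theta^*}.$$

Let $j<j^*$, so that $\zeta<\epsilon_j$. If $e_j\le\epsilon_j$, then (15) shows that a maximizer of $f_{\theta^*}$ on $\mathcal A_j$ survives. Otherwise a maximizer of $f_{\hat\theta}$ survives, and $M_j-M_{j+1}\le8Ce_j$. By (14),
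$$\mathbb E[M_1-M_{j^*}]\le K\sum_{j<j^*}\frac1{T\epsilon_j}\le\frac K{\sqrt T}.$$

The elimination rule and (15) also give
$$\Gamma_{j+1}\le M_1-M_j+8C\epsilon_j+4C(\zeta+e_j).$$
Together with $\Gamma_1\le K$, this yields $\mathbb E\Gamma_j\le K\epsilon_j$ for all $j\le j^*+1$.

The active sets are nested, so the expected regret is at most
$$2\zeta T+\sum_{j\le j^*}Nn_j\,\mathbb E\Gamma_j+T\,\mathbb E\Gamma_{j^*+1}\ \le\ K\Big(\eta T+\sum_{j\le j^*}\frac{\log(e+T\epsilon_j^2)}{\epsilon_j}\Big).$$
The numbers $\epsilon_j\sqrt T$ form a geometric sequence and are at least $1/2$. The last sum is therefore $O(\sqrt T)$, and the regret is at most $K(\sqrt T+\zeta T)$. ∎
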